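# How Far Is Multiserver SRPT from Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiserver SRPT (SRPT-$k$) was recently shown to be suboptimal for mean response time in the M/G/$k$ queue, by a policy that occasionally serves a large job ahead of a small one. We ask how much such deviations can gain. Fix $k\ge2$ and a job size distribution $S$ with finite mean, and let the load $\rho$ tend to 1. We prove that the additive gap between SRPT-$k$ and the optimal policy stays bounded if $S$ is bounded, and tends to infinity otherwise.

We also find the order of the gap for two classes of unbounded distributions. If $\int_0^\infty\sqrt{\mathbb P(S>r)}\,dr<\infty$, the gap has the order of the mean residence time of single-server SRPT. This is $\log\log\frac1{1-\rho}$ for exponential sizes and $\log\frac1{1-\rho}$ for Pareto sizes with index $\alpha>2$. For power-law tails with $1<\alpha<2$, the order falls back to $\log\log\frac1{1-\rho}$. The main tool is a near log-convexity inequality for the queue length distribution of SRPT-$k$.

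## 1 Introduction

When job sizes are known, changing the order of service can reduce delay at no cost in hardware. With one server, the best order is Shortest Remaining Processing Time (SRPT) [12]. With $k$ servers, the standard choice is SRPT-$k$, which serves the $k$ jobs of least remaining size. Under a condition slightly stronger than finite variance, its mean response time is within a factor $1+o(1)$ of optimal in heavy traffic [6, 15].

Grosof and Hurtado-Lange [5] proved that SRPT-$k$ is nevertheless suboptimal at every load. Their SEK rule waits for a state with $k$ small jobs and one large job, and serves the large job in place of a small one. The gain they prove is very small, and the gain they simulate is below 1%.

Does SEK remove a marginal inefficiency, or does it point to a structural one? A ratio tending to 1 does not decide this, because the response time itself diverges. We therefore ask whether the time saved by deviating from SRPT-$k$ can grow without bound, and for which job size distributions. Throughout, $k\ge 2$ and the size distribution are fixed, and sizes have finite mean. Our contributions are:

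1. We prove that the optimality gap of SRPT-$k$ diverges in heavy traffic if and only if job sizes are unbounded (Theorem 1).
2. We find the order of the gap for unbounded sizes when $\int\sqrt{\mathbb P(S>r)}\,dr<\infty$, and for power-law tails of index between 1 and 2 (Theorem 2). The order is not monotone in the heaviness of the tail.
3. We prove that the queue length probabilities of SRPT-$k$ satisfy $p_{n+1}^2\le2p_np_{n+2}$ (Lemma 4), and use this to bound the gap from both sides.
4. For unbounded sizes and $\rho\ge1-\frac1{4k}$, we show that SEK's exchange, applied with a state-dependent threshold, recovers the whole gap up to an additive constant (Proposition 3).

### 1.1 Challenges in measuring the gap

Neither SRPT-$k$ nor the optimal policy has a known formula for its mean response time. The usual reference point is SRPT-1, a single server with the combined speed of all $k$ servers. Existing analyses bound how far SRPT-$k$ can fall behind SRPT-1. We need to show that it does fall behind, and that another $k$-server policy does not.

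SRPT-$k$ falls behind when it serves two large jobs at once, where SRPT-1 would concentrate on the smaller one. This happens only when the small jobs leave at least two servers free. We must therefore compare the probability that two servers are free with the probability that one is. Both vanish in heavy traffic, and under heavy tails their ratio vanishes too.

### 1.2 Overcoming challenges

We compare these rare states by adding jobs to the arrival sequence. A job that stays last in the SRPT order raises the queue length by one and disturbs no other job. Two such jobs can be added together. The Cauchy–Schwarz inequality then relates three consecutive queue length probabilities, which controls the ratio we need.

To recover the loss, we keep small jobs in reserve, so that they rarely leave two servers free. The reserve grows with the sizes of the large jobs that are about to be served. Big reserves are then needed rarely enough that their total cost is bounded.

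## 2 Prior work

### 2.1 Shortest Remaining Processing Time

Schrage and Miller [13] computed the mean response time of SRPT-1. Grosof, Scully and Harchol-Balter [6] gave the first heavy-traffic optimality result for SRPT-$k$. The general upper bound on its excess mean queue length over SRPT-1 is about $3.775(k-1)\log\frac1{1-\rho}$, due to Scully [14] and stated in [8, eq. (1.1)]. Our Proposition 2(a) replaces the logarithm by a quantity that is never larger and is often much smaller, at the price of a larger constant.

In the other direction, [5] proves that the optimality gap is positive, but gives no growth in the load. Wang and Grosof [16] prove lower bounds that hold for all policies, and so limit the possible gain over SRPT-$k$. We know of no published proof that the gap diverges for any distribution. Li, Harchol-Balter and Scheller-Wolf [10] show that favoring large jobs helps the response time tail, which is a different objective.

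### 2.2 Work decomposition

Glazebrook and Niño-Mora [4] used work decomposition to prove a constant optimality gap for an index rule in multiclass M/M/$k$ queues with finitely many classes. Scully, Grosof and Harchol-Balter [15] combined work decomposition with the identity now called WINE, which expresses queue length as an integral of relevant work. Our Lemma 1 is their method, specialized to known sizes.

### 2.3 Safety stocks

Holding back work to keep a server from starving is a classical idea in network control [1, 7]. Meyn [11] let the stock grow logarithmically with the state, and Bušić and Meyn [3] obtained bounded regret in matching models. Our policy applies this idea to the exchange introduced in [5].

## 3 Model and definitions

We use the known-size M/G/$k$ model of [5]. Jobs arrive in a Poisson process of rate $\lambda$. Sizes are i.i.d. copies of $S>0$, with finite mean and tail $\bar F(r)=\mathbb P(S>r)$. There are $k\ge2$ servers of speed $1/k$, preemption is free, and servers may idle. The load is $\rho=\lambda\mathbb E[S]<1$.

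Jobs are ordered by remaining size, with ties going to the earlier arrival. Every work-conserving policy without auxiliary state returns to the empty state in finite mean time [5, appendix on positive recurrence]. Unless a starting state is given, probabilities and expectations are stationary.

The positive constants $c,C$ may change from line to line. They may depend on $k$ and the law of $S$, but never on $\lambda$. The same goes for constants in $O$, $\Omega$ and $\Theta$. We write $c_k$ for a positive constant depending only on $k$.

### 3.1 Defining performance measures

Let $T^\pi$ be the response time under policy $\pi$. The *optimality gap* of SRPT-$k$ is
$$G=\mathbb E[T^{\mathrm{SRPT}\text{-}k}]-\inf_\pi\mathbb E[T^\pi],$$
where the infimum is over $k$-server policies. We also write
$$\Delta^\pi=\lambda\big(\mathbb E[T^\pi]-\mathbb E[T^{\mathrm{SRPT}\text{-}1}]\big).$$
A speed-1 server can imitate any $k$-server policy, so $\Delta^\pi\ge0$.

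Define
$$\delta(r)=1-\lambda\mathbb E[S;S\le r],\qquad h(r)=\frac{\lambda\bar F(r)}{\delta(r)},\qquad H=\int_0^\infty h(r)\,dr .$$
Here $\delta(r)$ is the capacity left over by jobs of size at most $r$. The quantity $H/\lambda$ is the mean *residence time* under SRPT-1, meaning the time from a job's first service to its completion [13]. Since $\delta(r)\ge1-\lambda\mathbb E[\min(S,r)]$, we have $H\le\log\frac1{1-\rho}$.

Let $M$ be the largest job size in a busy period of the speed-1 M/G/1 queue, and put
$$\varphi(r)=\lambda\mathbb P(M>r),\qquad\Phi(r)=\int_0^r\varphi(s)\,ds .$$

A job is *$r$-relevant* if its remaining size is at most $r$. Let $N_r$ be the number of such jobs and $W_r$ their total remaining size. Let $I_r$ be the fraction of servers not serving them. An *$r$-recycling* occurs when a job's remaining size falls to $r$ from above, which happens at rate $\lambda\bar F(r)$.

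**Definition 1.** *Loss at level $r$* accrues at rate $I_rW_r$. In addition, each $r$-recycling incurs loss $rw$, where $w$ is the relevant work that the recycled job finds. Simultaneous recyclings are taken one at a time. We write $L_r$ for the long-run loss per unit time.

### 3.2 Defining R-SEK

Suppose $S$ is unbounded and $\rho\ge1-\frac1{4k}$. Choose the unit of size so that $\mathbb E[S;S\le1]\ge(1-\frac1{4k})\mathbb E[S]$. Then
$$\lambda\mathbb E[S;S\le1]\ge1-\tfrac1{2k}.\tag{1}$$
Call a job *small* if its remaining size is at most 1, and *large* otherwise.

For $x\ge1$, let $Q_x$ be the total remaining size of the large $x$-relevant jobs, leaving out the $k-1$ largest of them. Define
$$Y_x=W_1+\tfrac14Q_x,\qquad g(x)=\inf_{1\le r\le x}\frac{r\,\delta(r)}{\delta(x)}.$$
The function $g$ is nondecreasing and right-continuous, and $1\le g(x)\le\min(x,\frac1{1-\rho})$. For $i\ge 0$, put
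$$x_i=\min\{x\ge1:g(x)\ge2^i\},\qquad m_i=12k(i+1).$$
We set $x_i=\infty$ if there is no such $x$, and we ignore such indices. Only finitely many indices remain. Note that $x_0=1$ and $x_i\ge2^i$.

**Definition 2.** The *Reserve SEK* (R-SEK) policy is in *reserve mode* when $Y_{x_i}\le m_i$ for some $i$. In reserve mode it serves the $k-1$ smallest jobs, together with the smallest large job among the rest if there is one. At all other times it follows SRPT-$k$.

## 4 Main results

**Theorem 1.** *Fix $k\ge2$ and a job size distribution with finite mean.*

*(a) If $S\le s_{\max}$ almost surely, then $G\le6k\,s_{\max}$ at every load.*

*(b) If $S$ is unbounded, then $G\to\infty$ as $\rho\to1$. More precisely, $H\to\infty$, $G=\Omega(\log H)$ and $G=O(H)$.*

Each of the two bounds in (b) is attained on a broad class of distributions.

**Theorem 2.** *Fix $k\ge2$ and an unbounded job size distribution with finite mean, and let $\rho\to1$.*

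*(a) If $\int_0^\infty\sqrt{\bar F(r)}\,dr<\infty$, then $G=\Theta(H)$.*

*(b) If $\bar F(r)=\Theta(r^{-\alpha})$ as $r\to\infty$, with $1<\alpha<2$, then $G=\Theta(\log H)=\Theta(\log\log\frac1{1-\rho})$.*

The condition in (a) holds whenever $\mathbb E[S^{2+\varepsilon}]<\infty$ for some $\varepsilon>0$. Writing $\ell=\log\frac1{1-\rho}$ and evaluating $H$ by Lemma 2(d), we obtain the following orders.

| Job sizes | Order of $G$ |
|---|---|
| Bounded | $O(1)$ |
| Exponential, Weibull | $\Theta(\log\ell)$ |
| Lognormal | $\Theta(\sqrt\ell)$ |
| Pareto, $\alpha>2$ | $\Theta(\ell)$ |
| Pareto, $1<\alpha<2$ | $\Theta(\log\ell)$ |

The last row has a simple explanation. Under very heavy tails, jobs of many different scales each tend to occupy a server. The largest jobs are then usually left only one server, so SRPT-$k$ treats them almost as SRPT-1 would.

### 4.1 Proof outline

Both theorems follow from three comparisons with SRPT-1.

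**Proposition 1.** *For every size distribution and load,*
$$\Delta^{\mathrm{SRPT}\text{-}k}\ge c_k\int_0^\infty\frac{h(r)}{1+\Phi(r)}\,dr .$$

**Proposition 2.** *(a) For every size distribution and load, $\Delta^{\mathrm{SRPT}\text{-}k}\le6kH$.*

*(b) Under the assumption of Theorem 2(b), $\Delta^{\mathrm{SRPT}\text{-}k}=O(\log\log\frac1{1-\rho})$ as $\rho\to1$.*

**Proposition 3.** *If $S$ is unbounded, then $\Delta^{\mathrm{R\text{-}SEK}}\le C$ for all $\rho\in[1-\frac1{4k},1)$.*

Section 5.1 writes $\Delta^\pi$ as an integral of the losses $L_r$. Section 5.2 bounds how often small jobs leave two servers free. Sections 5.3 and 5.4 prove Propositions 1 and 2, and Section 5.5 deduces the theorems. Section 6 proves Proposition 3.

## 5 Proofs for SRPT-$k$

### 5.1 Preliminary lemmas

**Lemma 1 (Work decomposition, after [15]).** *Suppose a policy regenerates at the empty state in finite mean time, and $\mathbb E[W_r]<\infty$ for all $r$. Then*
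$$\mathbb E[I_r]+r\lambda\bar F(r)=\delta(r),\tag{2}$$
$$\delta(r)\mathbb E[W_r]=\tfrac\lambda2\mathbb E[\min(S,r)^2]+L_r,\tag{3}$$
$$\Delta^\pi=\int_0^\infty\frac{L_r}{r^2\delta(r)}\,dr.\tag{4}$$

*Proof.* Balancing the increases and decreases of $W_r$ gives (2).

The quantity $W_r^2/2$ decreases at mean rate $\mathbb E[(1-I_r)W_r]$. Arrivals increase it at mean rate $(1-\delta(r))\mathbb E[W_r]+\frac\lambda2\mathbb E[S^2;S\le r]$. A recycled job that finds work $w$ increases it by $rw+r^2/2$. Balancing these gives (3).

The number of jobs in the system equals $\int_0^\infty W_r\,r^{-2}dr$, because each job contributes exactly 1 to the integral. Under SRPT-1 we have $L_r=0$. Now (4) follows from (3) and Little's law. ∎

The condition $\mathbb E[W_r]<\infty$ holds if $W_r$ is bounded by a constant whenever $I_r>0$. In that case $W_r$ exceeds the M/G/1 workload of the jobs of size at most $r$ by at most a constant. This covers SRPT-1 and SRPT-$k$.

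A job of size greater than $t$ spends time $k\,dt$ in service with remaining size in $[t,t+dt]$. Hence, under any stable policy and for any $f\ge0$,
$$\mathbb E\Big[\sum_{j\text{ in service}}f(R_j)\Big]=k\int_0^\infty f(t)\lambda\bar F(t)\,dt,\tag{5}$$
where $R_j$ is the remaining size of job $j$.

Define the increasing function $\psi_r(u)=u-\lambda\mathbb E[1-e^{-uS};S\le r]$ for $u\ge0$.

**Lemma 2.**

*(a) The function $h$ is nonincreasing, $\psi_r(\varphi(r))=\lambda\bar F(r)$, and $\varphi(r)\le h(r)\le\min(\lambda,1/r)$.*

*(b) If $S$ is unbounded, then $H\to\infty$ as $\rho\to1$.*

*(c) If $\int\sqrt{\bar F}<\infty$, then $\Phi(\infty)\le C$.*

*(d) Suppose $S$ is unbounded and $\mathbb E[S\mid S>r]=O(r)$. Then $H=\Theta(\log r_\rho)$ as $\rho\to1$, where $r_\rho=\inf\{r:\lambda\mathbb E[S;S>r]\le1-\rho\}$.*

*Proof.* (a) Where $\bar F(r)>0$, we have
$$\frac1{h(r)}=\mathbb E[S\mid S>r]+\frac{1-\rho}{\lambda\bar F(r)}.$$
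This is nondecreasing and at least $r$, and $h(0)=\lambda$.

The first job of a busy period starts a Poisson$(\lambda S)$ number of independent sub-busy periods. Therefore $\mathbb P(M\le r)=\mathbb E[e^{-\varphi(r)S};S\le r]$, as in Boxma [2]. This is the stated equation. Finally, $\psi_r(u)\ge\delta(r)u$ gives $\varphi\le h$.

(b) As $\rho\uparrow1$, $h(r)$ increases to $h_*(r)=\bar F(r)/\mathbb E[S;S>r]$. Divide the identity $\mathbb E[S;S>r]=r\bar F(r)+\int_r^\infty\bar F$ by its left side. This gives
$$1\le rh_*(r)+\int_r^\infty h_*\le2\int_{r/2}^\infty h_*$$
for every $r$. So $\int_0^\infty h_*=\infty$, and monotone convergence applies.

(c) For $0\le z\le1$ we have $z-1+e^{-z}\ge z^2/3$. Since $r\varphi(r)\le1$, part (a) gives $\bar F(r)\ge\varphi(r)^2\mathbb E[S^2;S\le r]/3$. Thus $\varphi\le C\sqrt{\bar F}$ beyond a fixed point. Before that point, $\varphi\le\lambda\le1/\mathbb E[S]$.

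(d) For $r<r_\rho$ we have $1/(2\mathbb E[S\mid S>r])\le h(r)\le\min(\lambda,1/r)$. Also $\int_{r_\rho}^\infty h\le\lambda\mathbb E[S;S>r_\rho]/(1-\rho)\le1$. ∎

The next lemma is a variant of the preservation of dominance in [5]. Here and below, $N$, $W$ and $I$ denote the number of jobs, the total work and the fraction of idle servers.

**Lemma 3 (Monotonicity).** *Two queues receive the same arrivals and serve their jobs in SRPT order. The first starts empty and has $k$ servers. The second, marked by a prime, starts with work $w$ and has a possibly varying number of servers, at most $k$. Then $N\le N'$ at all times. If the second queue always has $k$ servers, then also $I\ge I'$ and $\int_0^t(I-I')\le w$ for all $t$.*

*Proof.* List the remaining sizes in each queue in decreasing order, padded with zeros. We claim that the first list stays coordinatewise below the second, which implies $N\le N'$.

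An arrival preserves this order. Suppose the $n$th entries are equal and positive, and the primed entry is in service. Then $N-n\le N'-n<k$, so the unprimed entry is in service too. Hence service also preserves the order.

With $k$ servers in both queues, $w-\int_0^t(I-I')=W'(t)-W(t)\ge0$. ∎

### 5.2 The truncated queue

The *$y$-truncated queue* runs SRPT-$k$ on the jobs of original size at most $y$. In this subsection, $N$, $W$ and $I$ refer to this queue, so $\mathbb E[I]=\delta(y)$. Put
$$p_n=\mathbb P(N=n),\qquad\kappa(y)=\frac{\mathbb P(N\le k-2)}{\delta(y)}.$$
We have $\kappa(y)\le k/2$, since $I\ge2/k$ when $N\le k-2$.

Let $\omega$ be the Poisson process of pairs (arrival time, size) before time 0, and let $\mu$ be its intensity measure. By Lemma 3 and regeneration, the stationary state at time 0 is a function of $\omega$. It is the state reached by starting empty at any sufficiently early time.

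**Definition 3.** A point $z$ is a *trailer* for $\omega$ if, under input $\omega+z$, job $z$ is present at time 0 and is last in the order. Let $\Lambda$ be the $\mu$-measure of the set of trailers.

**Lemma 4 (Near log-convexity).** *For all $n\ge0$,*
$$p_{n+1}=\mathbb E[\Lambda;N=n]\qquad\text{and}\qquad p_{n+1}^2\le2p_np_{n+2}.$$

*Proof.* Under SRPT-$k$, two jobs never change their relative order, and the one behind never finishes first. A trailer has therefore been last ever since it arrived. It has affected no other job, and it raises $N$ by exactly one.

Every nonempty state has exactly one last job. The Mecke formula [9, Theorem 4.1] now gives the first identity.

Let $z$ and $z'$ be two trailers for $\omega$. Schedule the jobs of $\omega$ as before, and give the spare servers to $z$ and $z'$ in SRPT order. Each of the two receives no more service than when it is added alone. So both stay behind all jobs of $\omega$, and both are present at time 0. This schedule is therefore the SRPT-$k$ schedule for $\omega+z+z'$, and $z,z'$ are its last two jobs.

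The last two jobs can be listed in two ways. The bivariate Mecke formula [9, Theorem 4.4] thus gives $\mathbb E[\Lambda^2;N=n]\le2p_{n+2}$. The Cauchy–Schwarz inequality completes the proof. ∎

The proof does not use the truncation, so Lemma 4 also holds for the full SRPT-$k$ queue.

**Lemma 5.** *For every $y>0$,*
$$\kappa(y)\ge\frac{c_k}{1+\Phi(y)}\qquad\text{and}\qquad p_0\ge\frac{c_k\,\delta(y)}{(1+\Phi(y))^{k-1}}.$$

*Proof.* We may assume that the queue has arrivals, so that every $p_n$ is positive. We first show
$$\mathbb P(1\le N\le k)\le ke^k\,\Phi(y)\,\delta(y).\tag{6}$$

Let $R_{\max}$ be the largest remaining size, taken as 0 in an empty queue. It has no downward jumps, and it falls at rate $1/k$ exactly when $1\le N\le k$. So the left side of (6) equals $k\int_0^y\beta(s)\,ds$, where $\beta(s)$ is the rate at which $R_{\max}$ crosses $s$ downward.

Fix $s<y$, write $\varphi=\varphi(s)$, and let $f=e^{-\varphi W}\mathbf 1\{R_{\max}\le s\}$. At a downward crossing of $s$ we have $W\le ks$, so $f$ jumps up by at least $e^{-k}$. Apart from these jumps, $f$ has mean drift
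$$\mathbb E\big[f\cdot\big(\psi_s(\varphi)-\lambda\mathbb P(s<S\le y)-\varphi I\big)\big]\ge-\varphi\,\delta(y),$$
by Lemma 2(a). The total mean drift is zero, so $\beta(s)\le e^k\varphi(s)\delta(y)$. This proves (6).

Since $\sum_{n<k}p_n\ge\mathbb E[I]=\delta(y)$, some $j\le k-1$ has $p_j\ge\delta(y)/k$. By (6), $p_{j+1}/p_j\le k^2e^k\Phi(y)$. Lemma 4 then gives
$$p_{n+1}/p_n\le2^kk^2e^k\Phi(y)\qquad\text{for all }n\le j.$$
This yields the bound on $p_0$. If $j\le k-2$, then $\kappa(y)\ge1/k$. If $j=k-1$, the case $n=k-2$ yields the bound on $\kappa(y)$. ∎

We also need a bound for a queue that starts empty and is observed for a limited time.

**Lemma 6.** *Start the $y$-truncated queue empty. Let $\tau$ be the first time at which either $\int_0^tI=2ky$, or an independent exponential timer of rate $q\le\delta(y)/y$ rings. Let $U$ be the time before $\tau$ during which $N\le k-2$. Then $\mathbb E[U]\ge\kappa(y)y/2$.*

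*Proof.* Run the truncated queue forever, alongside an independent Poisson process of rings of rate $q$. We mark out blocks of time. A block starts at the first moment after the previous block at which $N\le k-2$. It ends at the next ring, or when the integral of $I$ over the block reaches $ky$, whichever comes first.

The blocks cover all times with $N\le k-2$. They occur at long-run rate at most $q+\delta(y)/(ky)\le2\delta(y)/y$.

At the start of a block, the work is less than $ky$. Start an empty copy of the queue at that moment, with the same future arrivals. By Lemma 3, the copy's integral of $I$ stays below $2ky$ throughout the block. The copy also has at most $k-2$ jobs whenever the original does.

So, given the past, the time in the block with $N\le k-2$ has mean at most $\mathbb E[U]$. This time is also bounded by $k^2y$. Taking long-run averages gives $\kappa(y)\delta(y)\le2\delta(y)\mathbb E[U]/y$. ∎

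### 5.3 Proof of Proposition 1

Fix $r$, and put $y=r/(4k)$ and $\kappa=\kappa(y)$. Loss at level $r$ is linear in $W_r$, so it splits into contributions from the individual relevant jobs.

We charge each $r$-recycled job $j$ for two things. The first is the loss $rw$ at its own recycling. The second is its own contribution to all later loss. Each piece of loss is charged at most twice. We claim that, given the past at its recycling, job $j$ has expected charge at least
$$\frac{r\kappa y}{4k}.\tag{7}$$

If $w>y$, the first charge is already this large, because $\kappa\le k/2$.

Suppose $w\le y$, and measure time from the recycling. Feed the later arrivals of size at most $y$ to two truncated queues. The first starts empty. The second, marked by a prime, starts with the relevant jobs that $j$ found. Define $\tau$ and $U$ for the first queue as in Lemma 6, using the first arrival with size in $(y,r]$ as the timer. Its rate is at most $\lambda\bar F(y)\le\delta(y)/y$.

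Consider the period up to $\tau$ or the next $r$-recycling, whichever is earlier. As long as $j$ has remaining size above $y$, the relevant jobs are $j$ and the jobs of the primed queue. Job $j$ is served only when $N'<k$. By Lemma 3, the service it receives is at most
$$\int I'\le\int I\le2ky=r/2.$$
So its remaining size stays at least $r/2>y$ throughout the period. There are now two cases.

- **Another job recycles by time $\tau$.** Then $j$ contributes at least $r^2/2$. This exceeds $rU/(2k)$, because $U\le k^2y=kr/4$.
- **No other job recycles by time $\tau$.** Whenever $N'\le k-2$ we have $I_r\ge1/k$, so $j$ contributes at rate at least $r/(2k)$. When $N\le k-2<N'$ we have $I-I'\ge1/k$, so by Lemma 3 this situation lasts at most $kw$ in total. Hence $j$ contributes at least $\frac r{2k}(U-kw)$.

Adding the first charge $rw$, the total is at least $rU/(2k)$ in both cases. Lemma 6 now gives (7).

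Recyclings occur at rate $\lambda\bar F(r)$, so
$$L_r\ge\frac{\lambda\bar F(r)\,r^2\,\kappa(r/4k)}{32k^2}.$$
Substitute this into (4), and apply Lemma 5 with $\Phi(r/4k)\le\Phi(r)$. ∎

### 5.4 Proof of Proposition 2

**Part (a).** We prove that for every $r$,
$$\frac{L_r}{\delta(r)}\le6k\int_0^rt\,h(t)\,dt.\tag{8}$$
Integrating (8) against $dr/r^2$ gives $6kH$.

A recycled job finds work at most $kr$. So recyclings contribute at most $kr^2h(r)\le2k\int_0^rt\,h(t)\,dt$ to the left side of (8).

For the rest of the loss, let $s=\inf\{t\ge0:\delta(t)\le2\delta(r)\}$, so $s\le r$. When $I_r>0$, there are fewer than $k$ relevant jobs and all are in service. Split them according to whether their remaining size exceeds $s$. By (2) and (5),
$$\mathbb E[I_rW_r]\le ks\,\delta(r)+k\int_s^rt\lambda\bar F(t)\,dt\le k\delta(r)\Big(s+2\int_s^rt\,h(t)\,dt\Big).$$

It remains to bound $s$. For $t<s$,
$$\tfrac12\delta(t)\le\delta(t)-\delta(r)\le t\lambda\bar F(t)+\int_t^r\lambda\bar F(u)\,du .$$
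Multiply by $t/\delta(t)$ and use the monotonicity of $\delta$ and $h$. This gives
$$\tfrac t2\le2\int_0^tu\,h(u)\,du+\int_t^ru\,h(u)\,du.$$
Letting $t\uparrow s$, we obtain $\mathbb E[I_rW_r]\le4k\delta(r)\int_0^rt\,h(t)\,dt$, which completes (8). ∎

For part (b), assume $\bar F(r)=\Theta(r^{-\alpha})$ with $1<\alpha<2$, and take $\rho\ge1/2$. Put $R=(1-\rho)^{-1/(\alpha-1)}$. For $1\le r\le R$ we have $\delta(r)=\Theta(r^{1-\alpha})$, and so
$$\psi_r(u)\le\delta(r)u+\tfrac\lambda2\mathbb E[S^2;S\le r]u^2\le Cr^{-\alpha}(ur+u^2r^2).$$
Lemma 2(a) then gives
$$\varphi(r)\ge c/r\qquad(1\le r\le R).\tag{9}$$
We first show that the bound on $\kappa$ in Lemma 5 is tight here.

**Lemma 7.** *Under these assumptions, $\kappa(y)\le C/\log y$ for $2\le y\le R$.*

*Proof.* The idea is that an empty queue has a large measure of trailers, with a contribution from a constant fraction of the size scales below $y$.

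Let $V$ be the workload of a speed-1 server fed by the input of the $y$-truncated queue. Then $N(0)=0$ implies $V(0)=0$, an event of probability $\delta(y)$. Condition on $V(0)=0$ and look backward. When indexed by accumulated idle time, the busy periods of $V$ form a Poisson process with i.i.d. marks. Let $t(u)$ be the real time needed to accumulate idle time $u$.

Let $K\ge1$ be a constant, chosen below. Call an index $i\ge1$ *blocked* if some busy period within idle time $2^i$ contains a job larger than $K2^i$.

*Finding trailers.* Suppose $N(0)=0$ and $i$ is not blocked. Write $t=t(2^i)$. The work arriving in $(-t,0]$ is $t-2^i$. Hence, in the truncated queue,
$$W(-t)+\int_{-t}^0I=2^i.$$
So every job present during $(-t,0]$ has remaining size at most $K2^i$, and the idle servers can supply at most $2^i$ service. Any point arriving in $(-t,0]$ with size in $(2K2^i,y]$ is therefore a trailer.

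Choose $K'$ so that $\bar F(K'x)\le\bar F(x)/2$ for all $x\ge1$. Let $n=\lfloor\log_2(y/(2KK'))\rfloor$. We may assume that $n$ is large, since $\kappa\le k/2$. For $1\le i\le n$, put
$$\tau_i=t(2^i)-t(2^{i-1}),\qquad X_i=\min\{1,\lambda\bar F(2^i)\tau_i\}.$$
Let $B$ be the number of blocked indices in $\{1,\dots,n\}$. On the event $N(0)=0$,
$$\Lambda\ge\sum_{i\le n\text{ unblocked}}\tau_i\,\lambda\mathbb P(2K2^i<S\le y)\ge c\Big(\sum_{i\le n}X_i-B\Big),$$
where $c$ depends on $K$.

*The sum of the $X_i$ is large.* The $X_i$ are independent. The standard busy-period transform gives $\mathbb E[e^{-q\tau_i}]=\exp(-2^{i-1}\psi_y^{-1}(q))$. Take $q=\lambda\bar F(2^i)$. Since $\psi_y\le\psi_{2^i}$, we have $\psi_y^{-1}(q)\ge\varphi(2^i)$.

By (9), $\mathbb E[X_i]\ge1-\mathbb E[e^{-q\tau_i}]\ge a$, for a constant $a>0$ that does not depend on $K$. Hoeffding's inequality gives $\sum X_i\ge an/2$, except with probability $e^{-cn}$.

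*Few indices are blocked.* Truncation only removes jobs from a busy period. So busy periods containing a job larger than $s$ occur at rate at most $\varphi(s)\le1/s$ per unit idle time.

Consider a busy period at idle time $u$, and let $j\ge1$ be least with $u\le2^j$. If it blocks at least $m\geq1$ of the indices $1,\dots,n$, then $j\le n$ and it contains a job larger than $K2^{j+m-1}$. The expected number of busy periods blocking at least $m$ indices is thus at most $2n2^{-m}/K$.

The Poisson exponential formula gives $\mathbb E[(3/2)^B]\le e^{6n/K}$. For $K$ large enough, Markov's inequality gives $B\le an/4$, except with probability $e^{-cn}$.

*Conclusion.* Combining these estimates with $p_1=\mathbb E[\Lambda;N=0]$, we get
$$p_0\le\frac{Cp_1}n+2\delta(y)e^{-cn}.$$
Since $\Phi(y)\le\lambda+\log y\le Cn$, Lemma 5 gives $p_0\ge c\,\delta(y)n^{1-k}$. For large $n$ the last term is therefore at most $p_0/2$, so $p_1/p_0\ge cn$.

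Lemma 4 now gives $p_{j+1}/p_j\ge c\,2^{-j}n$ for every $j$. Hence
$$\mathbb P(N\le k-2)\le\frac Cn\,\mathbb P(N\le k-1)\le\frac{Ck\,\delta(y)}n.\qquad∎$$

**Part (b).** We return to the full SRPT-$k$ queue. Its jobs of original size at most $s$ are all $s$-relevant. They are served in SRPT order by at most $k$ servers. By Lemma 3, $\mathbb P(N_s\le k-2)\le\kappa(s)\delta(s)$. For $2\le r\le R/2$, Lemma 7 and $\alpha<2$ give
$$A(r):=\int_0^{2r}\mathbb P(N_s\le k-2)\,ds\le\frac{Cr^{2-\alpha}}{\log r}.$$

Suppose the first $m\le k-1$ jobs all have remaining size at most $2r$. If one of them has remaining size above $s$, then $N_s\le k-2$. So their total work is at most $k\int_0^{2r}\mathbf 1\{N_s\le k-2\}\,ds$. We use this in two ways.

- For $u\le2r$, it gives $\mathbb E[I_uW_u]\le kA(r)$.
- It bounds the work ahead of any job in service with remaining size at most $2r$. Such a job passes through recycling levels at speed $1/k$, and there are at most $k$ such jobs. So recyclings contribute at most $kA(r)/r$ to $\int_r^{2r}L_uu^{-2}du$.

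Together these give
$$\int_r^{2r}\frac{L_u}{u^2\delta(u)}\,du\le\frac{2kA(r)}{r\,\delta(2r)}\le\frac C{\log r}.$$
Summing over $r=2,4,8,\ldots$ up to $R/2$ gives $O(\log\log R)$.

By (8), the levels below 2 contribute at most $12k\lambda$. The levels above $R/2$ contribute at most $6k(1+\int_{R/2}^\infty h)$. This is bounded because $h\le\lambda\bar F/(1-\rho)$. ∎

### 5.5 Proof of Theorems 1 and 2

We always have $\lambda G\le\Delta^{\mathrm{SRPT}\text{-}k}\le6kH$. Since $\delta(r)\ge\mathbb E[S;S>r]/\mathbb E[S]\ge\bar F(r)$, we have $H\le\lambda s_{\max}$ for bounded $S$. This proves Theorem 1(a).

Now let $S$ be unbounded and $\rho\ge1-\frac1{4k}$. Proposition 3 gives
$$\Delta^{\mathrm{SRPT}\text{-}k}-C\le\lambda G\le\Delta^{\mathrm{SRPT}\text{-}k}.$$
By Lemma 2(a), $\Phi(r)\le\int_0^rh$. Proposition 1 therefore yields $\Delta^{\mathrm{SRPT}\text{-}k}\ge c_k\log(1+H)$. With Lemma 2(b), this proves Theorem 1(b).

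If $\int\sqrt{\bar F}<\infty$, then Proposition 1 and Lemma 2(c) give $\Delta^{\mathrm{SRPT}\text{-}k}\ge cH$. This proves Theorem 2(a).

Under the assumption of Theorem 2(b), Lemma 2(d) gives $H=\Theta(\log\frac1{1-\rho})$. The lower bound of Theorem 1(b) then matches Proposition 2(b). ∎

## 6 Proofs for R-SEK

Throughout this section, the assumptions and units are those of Section 3.2.

### 6.1 Basic properties

The process $Y_x$ is nondecreasing in $x$, and all of its jumps in time are upward. In particular, a small arrival raises it by that job's size. When a large job becomes small, $Y_x$ rises by at least $3/4$. Between jumps, $Y_x$ falls at rate at most 1. In reserve mode it falls at rate at most
$$\tfrac{k-1}k+\tfrac1{4k}=1-\tfrac3{4k}.\tag{10}$$
Reserve mode can end only at a jump of some $Y_{x_i}$, so the policy switches finitely often in finite time.

**Lemma 8.** *Under R-SEK the following hold.*

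*(a) Let $r\ge1$ and $I_r>0$. Then the system is in reserve mode, and there are two possibilities. Either $N_r<k$, the $k$ smallest jobs are in service, and $Y_r\le k-1$. Or $N_r\ge k$ and $W_r=W_1$.*

*(b) The hypotheses of Lemma 1 hold.*

*(c) For $r\ge2$, the $r$-recyclings immediately preceded by $Y_x\le w$ occur at rate at most $k\,\mathbb P(Y_x\le w+1)$.*

*Proof.* (a) Outside reserve mode we have $W_1>m_0>k$, so all servers work on small jobs. If $N_r<k$, the $k$th smallest job is large or absent, and $Q_r=0$. If $N_r\ge k$ and some relevant job is large, then all $k$ servers work on relevant jobs.

(b) We use the Lyapunov function of [5], namely $W+k(R_{\max}-b)^+$, where $b$ satisfies $\lambda k\mathbb E[(S-b)^+]\le(1-\rho)/2$. Its drift is always at most 1. The drift is at most $-(1-\rho)/2$ when all servers are busy, and also when $N<k$ and $R_{\max}>b$.

In every other state, $W\le kb+\max_im_i$. From such a state the system empties if no job arrives for a bounded time. So the empty state recurs in finite mean time.

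For $r\ge1$, part (a) shows that $W_r$ is bounded whenever $I_r>0$, so $\mathbb E[W_r]<\infty$. For $r<1$, use $W_r\le W_1$.

(c) A job that recycles at $r\ge2$ stays large for at least $k$ units of time. The large jobs in service are always the smallest large jobs. So at most $k$ recyclings at level $r$ occur in any interval of length 1. Each recycling in question is preceded by a unit interval on which $Y_x\le w+1$, and the claim follows. ∎

### 6.2 Low work is rare

We use the following fact about a stable M/G/1 queue with mean job size at least $b$. Its workload $V$ satisfies
$$\mathbb P(V\le v)\le(2+2v/b)\,\mathbb P(V=0).\tag{11}$$
To see this, recall the Pollaczek–Khinchine formula, which makes $V$ a geometric sum of terms with density at most $1/b$. Each term is stochastically larger than a uniform variable on $(0,b)$. By Wald's identity, the renewal function of those uniform variables at $v$ is at most $2+2v/b$.

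**Lemma 9.** *For $1\le r\le x$ and $w\ge1$,*
$$\mathbb P(Y_x\le w)\le Cw^2\,r\,\delta(r)\Big(\frac{\delta(x)}{\delta(r)}\Big)^{1/k}.$$

*Proof.* Order jobs by original size, breaking ties with independent uniform marks. Choose initial segments $A_0\subset\dots\subset A_k$ of this order, with $A_0=\{S\le r\}$ and $A_k=\{S\le x\}$. Choose them so that $A_l$ leaves spare capacity $\delta(r)^{1-l/k}\delta(x)^{l/k}$. Call $A_l\setminus A_{l-1}$ *band $l$*. Pick $y_l\ge r$ separating the sizes in $A_{l-1}$ from those in band $l$.

Let $V_l$ be the workload of a speed-1 server fed by $A_l$. It is at most the remaining work of the class $A_l$ in the real system.

Suppose $Y_x\le w$. Apart from at most $k-1$ exceptional jobs, the $x$-relevant work is then at most $4w$. Some band $l$ contains no exceptional job. For that $l$,
$$V_0\le4w+kr\qquad\text{and}\qquad V_l\le4w+ky_l.\tag{12}$$
By (11) with $b=\mathbb E[S\mid S\le1]$, the first event has probability at most $Cwr\delta(r)$. This finishes the proof if $\delta(x)=\delta(r)$, so assume $\delta(x)<\delta(r)$.

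Fix $l$ and put $X=V_l-V_{l-1}$. Let $\sigma$ be the start of the current busy period of $V_{l-1}$, or the present time if $V_{l-1}=0$. The process $X$ has not decreased since $\sigma$, so (12) implies $X(\sigma)\le4w+ky_l$.

The current value of $V_0$ is determined by the current busy period of $V_{l-1}$. Such busy periods start at Poisson arrivals and evolve independently of the past. So $X(\sigma)$ is independent of the current $V_0$, and it has the law of $X$ given $V_{l-1}=0$.

If we delete the busy periods of $V_{l-1}$ from time, $X$ becomes an M/G/1 workload. Its jobs are nonempty batches of band-$l$ jobs, so they have size at least $y_l$. Its idle probability is
$$\mathbb P(V_l=0)/\mathbb P(V_{l-1}=0)=(\delta(x)/\delta(r))^{1/k}.$$
By (11), $\mathbb P(X(\sigma)\le4w+ky_l)\le Cw(\delta(x)/\delta(r))^{1/k}$. Multiply the two bounds and sum over $l$. ∎

**Lemma 10 (The reserve rarely runs out).** *If $x_i\le x<x_{i+1}$, then $\mathbb P(Y_x\le k)\le C4^{-i}\delta(x)$.*

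*Proof.* Write $Y=Y_x$, $m=m_i$ and $\theta=1/(4k)$. Whenever $Y\le m$, the system is in reserve mode.

Let $f=(e^{-\theta Y}-e^{-\theta m})^+$. By (10), $f$ grows at rate at most $(1-\frac3{4k})\theta e^{-\theta Y}$ when $Y\le m$, and it does not grow otherwise. When $Y\le m-1$, small arrivals reduce $f$ at mean rate at least
$$\big(1-\tfrac\theta2\big)\big(1-\tfrac1{2k}\big)\theta e^{-\theta Y}\ge\big(1-\tfrac5{8k}\big)\theta e^{-\theta Y},$$
by (1). Balancing increases and decreases gives
$$\tfrac1{8k}\mathbb E[e^{-\theta Y};Y\le m-1]\le e^{-\theta(m-1)}\mathbb P(Y\le m).$$
Since $e^{-\theta m}\le16^{-i}$, we get $\mathbb P(Y\le k)\le C16^{-i}\mathbb P(Y\le m)$.

Minimizing the bound of Lemma 9 over $r$ gives $\mathbb P(Y\le m)\le Cm^2g(x)\delta(x)$. Finally, $m^2\le C2^i$ and $g(x)<2^{i+1}$. ∎

### 6.3 Proof of Proposition 3

For $r\ge2$, write $L_r=L_r^{\rm hold}+L_r^{\rm out}$. The first term is the loss incurred while $N_r\ge k$, and the second is the loss incurred while $N_r<k$. A recycling is classified by the state just before it.

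**Loss from holding the reserve.** By Lemma 8(a), whenever this loss is incurred we have $W_r=W_1\le Y_{x_i}\le m_i$ for some $i$. Put $i_0=\lceil6k\log_2r\rceil$. By (2), the indices $i\le i_0$ contribute at most $m_{i_0}\delta(r)$ in total.

For $i>i_0$ we have $x_i\ge2^i\ge r$. Also $\delta(x_i)/\delta(r)\le r2^{-i}$, because $g(x_i)\ge2^i$. By Lemmas 8(c) and 9, index $i$ contributes at most
$$m_i(1+kr)\,\mathbb P(Y_{x_i}\le m_i+1)\le Cm_i^3r^32^{-i/k}\delta(r)\le Cm_i^32^{-i/(2k)}\delta(r).$$
These terms are summable in $i$. Hence $L_r^{\rm hold}\le C\delta(r)\log r$, and
$$\int_2^\infty\frac{L_r^{\rm hold}}{r^2\delta(r)}\,dr\le C.$$

**Loss from running out.** Let $\nu(r)$ be the rate of $r$-recyclings preceded by $N_r<k$. Then
$$e(r):=\frac{L_r^{\rm out}}{r^2}\le\frac{\mathbb E[W_r;N_r<k]}{r^2}+k\nu(r).$$
We need two bounds on $e$. First, Lemma 8(a) and (c) give
$$e(r)\le C\,\mathbb P(Y_r\le k).\tag{13}$$
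Second, for $y\ge2$,
$$\int_y^\infty e(r)\,dr\le2k\,\mathbb P(N_y<k).\tag{14}$$
To see (14), note that $\int_y^\infty W_r\mathbf 1\{N_r<k\}r^{-2}dr$ involves at most $k-1$ jobs. Each contributes at most 1, and the integral vanishes unless $N_y<k$. Also, $\int_y^\infty\nu(r)\,dr$ is a mean rate of service that is delivered only while $N_y<k$.

Now split the range $[x_i,x_{i+1})\cap[2,\infty)$ at $u_i=\max(x_i,2^{i+1})$. The part below $u_i$ has length at most $2^{i+1}$. By (13) and Lemma 10, it contributes at most $C2^{-i}$ to $\int e/\delta$.

For $r$ in the remaining part, $g(r)<2^{i+1}$. So some $r'\in[1,r]$ has $r'\delta(r')<2^{i+1}\delta(r)$. This forces $r'<2^{i+1}\le u_i$, and hence $\delta(u_i)\le2^{i+1}\delta(r)$. By (14) and Lemma 10, this part contributes at most
$$\frac{2^{i+1}}{\delta(u_i)}\cdot2k\,\mathbb P(Y_{u_i}\le k)\le C2^{-i}.$$
Summing over $i$ gives $\int_2^\infty L_r^{\rm out}/(r^2\delta(r))\,dr\le C$.

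**Levels below 2.** By (3), it suffices to bound $\int_0^2\mathbb E[W_r]r^{-2}dr$.

Since $S$ is unbounded, $\delta(2)\ge\mathbb E[S;S>2]/\mathbb E[S]>0$ at every load. Equation (2) gives $L_2^{\rm out}\le2k\delta(2)$, and we showed that $L_2^{\rm hold}\le C\delta(2)$. So $\mathbb E[W_2]\le C$ by (3).

Put $b=\min(1/2,\mathbb E[S]/4)$. The levels in $[b,2]$ contribute at most $\mathbb E[W_2]/b$.

For $r<b$ we have $\delta(r)\ge3/4$. At any time, either $I_r\le1/k$ or all relevant jobs are in service. A recycled job finds at most $k-1$ relevant jobs. With (5), these facts give
$$L_r\le\tfrac1k\mathbb E[W_r]+\big(\tfrac k2+k-1\big)\lambda\mathbb E[\min(S,r)^2].$$
Substituting into (3) gives $\mathbb E[W_r]\le8k\lambda\mathbb E[\min(S,r)^2]$. The integral of this bound against $dr/r^2$ is at most $16k\rho$.

All three parts of (4) are bounded independently of the load. ∎

## 7 Conclusion

For a fixed number of servers and a fixed size distribution with finite mean, the additive optimality gap of SRPT-$k$ diverges in heavy traffic exactly when job sizes are unbounded. The inefficiency that SEK exposes is therefore structural. When sizes are unbounded and the load is high, the same exchange with a growing threshold removes all but a constant part of it.

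These results concern orders of growth. Our constants are large, and we make no claim about the performance of R-SEK at practical loads. We have not found the leading constants in Theorem 2. For distributions outside its two classes, including Pareto sizes with $\alpha=2$, Propositions 1–3 give bounds that need not match. It also remains open whether the constant in Proposition 3 can be made independent of the size distribution.
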